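\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dts}{\mathcal{T}}
\newcommand{\product}{\mathcal{P}}
\newcommand{\scc}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\site}{\mathrm{site}}
\newcommand{\pisur}{\pi_{\mathrm{sur}}}
\newcommand{\gmin}{g_{\min}}

\title{The Price of Local Sensing for Finite Deterministic Systems with Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite deterministic system that must satisfy a Linear Temporal Logic formula while minimizing its expected average penalty per surveillance cycle. The penalties are driven by independent finite Markov chains that are sensed only within a range $v$. For fixed irreducible aperiodic chains, we prove that every strategy that sees all chains can be imitated by a randomized local strategy, with the same distribution of runs and a long-run loss per step exponentially small in $v$. The bound is independent of the formula and depends on the graph only through its largest weight. For unit weights, when states may share a chain and auxiliary noise is allowed, we determine the exact worst-case exponent. It is a causal coupling rate, which can be arbitrarily slow even for chains that mix exactly in two steps. We also give a randomized polynomial-time approximation scheme for optimal control at any range, assuming fixed chains, expected penalties bounded away from zero, and a deterministic automaton for the formula. We apply the results to a model of sawtooth penalties from persistent surveillance.
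\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) describes which infinite behaviors of a system are correct~\cite{baier}. When many behaviors are correct, one would like to choose among them by optimizing a cost. For finite deterministic systems this has been done with static costs~\cite{smith} and with time-varying rewards that are discovered during the execution~\cite{ding}.

Svore\v{n}ov\'a, \v{C}ern\'a and Belta~\cite{scb13,scb15} consider a robot on a surveillance mission that pays a penalty at every location it visits. The penalties evolve as Markov chains, and the robot senses those within a visibility range $v$. They find the best strategy that ignores the sensor and then improve it with a receding horizon heuristic. As noted in~\cite{scb15}, the sensing strategy comes with no guarantee of optimality. Two questions remain. How much does the robot lose because it cannot see everything? And can a nearly optimal sensing strategy be computed without enumerating the exponentially many configurations of the environment?

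In this paper we answer both questions for independent chains and randomized strategies. Theorem~\ref{th:local} converts any fully informed strategy into a local one with the same distribution of runs. For fixed irreducible aperiodic chains and bounded weights, the long-run loss per step is exponentially small in $v$, whatever the size, degree and diameter of the graph and whatever the specification. Theorem~\ref{th:exact} identifies the exact worst-case exponent for every such chain, over unit-weight systems in which states may share a chain and auxiliary noise is allowed. Theorem~\ref{th:ptas} is a randomized polynomial-time approximation scheme for any visibility range. It assumes fixed penalty dynamics, expected penalties bounded away from zero, and a deterministic automaton for the formula.

One might expect the exponent to be the mixing rate, since a distant penalty has time to forget its value before the robot arrives. This is false. In the model of~\cite{scb13} with rate $r=1$, correlations decay as $(1-p)^v$, but the worst-case loss decays as $(1-p)^{v/2+o(v)}$. When states may share a chain, there is for every $v$ a chain that forgets its state exactly in two steps and for which range $v$ loses almost as much as possible.

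The problem is a partially observed Markov decision process (MDP) with an average cost. In general, the value of such a process cannot even be approximated~\cite{madani}. Constant-factor algorithms are known for classes of restless bandits~\cite{guha}, and near-optimal ones for task systems driven by a single, fully observed, explicitly given chain~\cite{coester}. Bounds exponential in a visibility radius appear in~\cite{deweese}, where the decay comes from a discount factor. Here there is no discounting.

The closest precursor of our construction is the policy of Hong, Xie, Chen and Wang~\cite{hong}, which acts on virtual copies of bandit arms and lets them synchronize with the real arms. We borrow that idea. Our controller selects among arbitrarily many chains according to their virtual histories, so we need an error bound that holds conditionally on \emph{every} such history. This requirement determines the exponent. Causal couplings come from optimal transport~\cite{backhoff} and are used in~\cite{acciaio} to bound the value of information. Turning a failure of simulation into a decision problem goes back to Blackwell~\cite{blackwell}. It is also known that Markovian couplings can be slower than mixing~\cite{burdzy,kumar}. To our knowledge, the graph-independent bound, its matching converse and the approximation scheme are new.

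Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:pf} states the problems. They are solved in Sec.~\ref{sec:solution}, and the assumptions are discussed in Sec.~\ref{sec:discussion}. Sec.~\ref{sec:case} treats concrete penalty models.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A weighted deterministic transition system (TS) $\dts=(S,T,AP,L,w)$ consists of a finite set of states $S$ with an initial state $s_0$, a relation $T\subseteq S\times S$ in which every state has a successor, a set $AP$ of atomic propositions, a labeling $L\colon S\to 2^{AP}$, and weights $w\colon T\to\{1,\dots,W\}$.
\end{definition}

A run is an infinite path $s_0s_1\ldots$ of $\dts$. Weights are durations: $s_n$ is reached at time $t_n$, where $t_0=0$ and $t_{n+1}=t_n+w(s_n,s_{n+1})$. We write $w^*(s,s')$ for the least weight of a path from $s$ to $s'$, with $w^*(s,s)=0$.

We use the standard semantics of LTL~\cite{baier}. Every formula $\phi$ has a deterministic Rabin automaton. Its product $\product$ with $\dts$ is a TS with $|\product|$ states and a list of pairs $(E,F)$ of sets of states. A run satisfies $\phi$ if and only if, for some pair, its unique lift to $\product$ visits $E$ finitely often and $F$ infinitely often.

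\begin{definition}
An accepting component for a pair $(E,F)$ is a strongly connected component of $\product\setminus E$ that contains a transition and a state of $F$, and is reachable in $\product$ from the initial state.
\end{definition}

Every run satisfying $\phi$ eventually stays in an accepting component.

Let $P$ be a stochastic matrix on a finite set $\Omega$. A path $y_0\ldots y_k$ is \emph{admissible} if all its transitions have positive probability. We write $\PP_\mu$ for the path law of the chain started from a distribution or a state $\mu$, and $Pg(x)=\sum_{x'}P(x,x')g(x')$. The chain is \emph{primitive}, that is, irreducible and aperiodic, if some power $P^\ell$ is positive. Its stationary distribution is then denoted by $\pi$.

\begin{definition}
A process $Y$ is generated \emph{causally} from a chain $X$ if each $Y_t$ is a function of $X_0,\dots,X_t$ and of randomness independent of $X$. A $k$-step \emph{causal coupling} from $\mu$ to $y$ is such a pair on the times $0,\dots,k$ with $X\sim\PP_\mu$ and $Y\sim\PP_y$.
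\end{definition}

In terms of the joint law $Q$, causality says that
\[
Q(x_{\le t+1},y_{\le t})=Q(x_{\le t},y_{\le t})P(x_t,x_{t+1})
\]
for all $t$. These conditions are linear, so causal joint laws form a polytope.

\section{Problem Formulation}\label{sec:pf}

The environment is a finite set of \emph{sites}. Site $j$ carries a Markov chain $X^j$ on a finite set $\Omega_j$, with a known matrix $P_j$ and a known initial distribution. The chains are independent, make one step per time unit, and are not affected by the system. Every state $s$ has a site $\site(s)$ and a function $g_s\colon\Omega_{\site(s)}\to[0,1]$. The penalty incurred at step $n$ is
\[
g_n=g_{s_n}\big(X^{\site(s_n)}_{t_n}\big).
\]
A site with $|\Omega_j|=1$ is \emph{constant}.

In the \emph{sawtooth model} of~\cite{scb13}, each state has its own site, $\Omega=\{0,\dots,r\}$ and $g_s(x)=x/r$. The chain moves from $x<r$ to $x+1$. At $r$ it stays with probability $p(s)\in(0,1]$ and otherwise drops to $0$.

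Site $j$ is \emph{visible} from $s$ if $w^*(s,s')\le v$ for some $s'$ with $\site(s')=j$. At time $t_n$, a \emph{$v$-strategy} observes the current values of the sites visible from $s_n$. It then chooses $s_{n+1}$ using its whole history and private randomness. An $\infty$-strategy observes all sites.

The specification is $\phi=\varphi\wedge\mathbf{GF}\pisur$, where $\varphi$ is an LTL formula and $\pisur$ labels the surveillance states. We assume that some run satisfies $\phi$. Cutting $s_1s_2\ldots$ after every surveillance state divides it into \emph{surveillance cycles}. Let $\sharp_n$ be the number of cycles that meet $s_1\ldots s_n$, and let $G_n=g_0+\dots+g_n$. As in~\cite{scb13}, the cost of a strategy $C$ is
\[
V(C)=\limsup_{n\to\infty}E\big[G_n/\sharp_n\big].
\]
Let $V_v$ be the infimum of $V(C)$ over the $v$-strategies that satisfy $\phi$ almost surely. Clearly $V_\infty\le V_v<\infty$.

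\begin{problem}\label{pr:price}
Bound $V_v-V_\infty$ uniformly over systems and specifications, and find its worst-case rate of decay in $v$.
\end{problem}

\begin{problem}\label{pr:synth}
Given $v$ and $\epsilon$, compute a $v$-strategy $C$ that satisfies $\phi$ and has $V(C)\le(1+\epsilon)V_v$.
\end{problem}

For multiplicative guarantees we assume that
\begin{equation}\label{eq:pos}
P_{\site(s)}\,g_s(x)\ge\gmin>0\quad\text{for all $s$ and $x$.}
\end{equation}
Then every $g_n$ with $n\ge1$ has conditional mean at least $\gmin$ given the past. The sawtooth model satisfies~\eqref{eq:pos} with $\gmin=\min\{1/r,\min_s p(s)\}$.

\section{Solution}\label{sec:solution}

Our controllers maintain a virtual environment $Y$ and run a given strategy on it. The virtual environment has exactly the law that the strategy expects. The distribution of runs is therefore unchanged, and the specification never needs to be repaired. It remains to make $Y$ agree with the real environment at the places and times where penalties are paid.

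We first measure how well this can be done for one chain. We then solve Problem~\ref{pr:price} in Secs.~\ref{sec:local} and~\ref{sec:exact}, and Problem~\ref{pr:synth} in Sec.~\ref{sec:online}.

\subsection{Coupling coefficients}

The \emph{error} of a $k$-step causal coupling from $\mu$ to $y_0$ is
\[
\max_{y}\ \Pr(X_k\ne y_k\mid Y=y),
\]
where $y$ ranges over the admissible paths $y_0\ldots y_k$. Let $D_k(\mu,y_0)$ be the least possible error. It is the value of a linear program, because the law of $Y$ is prescribed. Define
\begin{align*}
\delta_k(P)&=\max_{x,y_0}D_k(x,y_0),\\
\eta_k(P)&=\max_{x,y}\ \PP_x(X_t\ne y_t\text{ for all }0\le t\le k),
\end{align*}
where the last maximum is over all states $x$ and admissible paths $y$. Thus $\eta_k$ is the probability of missing a moving target, as in~\cite{sousi}.

The \emph{sticky coupling} moves $X$ and $Y$ independently while they differ, and together once they agree. Conditionally on $Y=y$, the process $X$ is a $P$-chain until it meets $y$. So the error of this coupling after $k$ steps is at most $\eta_k$, and $\delta_k\le\eta_k$.

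\begin{lemma}\label{lem:sub}
The sequences $\delta_k$ and $\eta_k$ are submultiplicative and nonincreasing. Hence
\[
\kappa(P)=\lim_{k\to\infty}\delta_k(P)^{1/k}
\]
exists and $\delta_k\ge\kappa^k$. If $P$ is primitive, then $\eta_k$ decays exponentially and $\kappa<1$.
\end{lemma}

\begin{proof}
For $\eta_k$, submultiplicativity is the Markov property. For $\delta_k$, use an optimal coupling for $i$ steps. Then use an optimal $k$-step coupling from $X_i$ to $Y_i$, taking the identity if they agree. Given the joint past, the second part of $Y$ has law $\PP_{Y_i}$, so it carries no further information about $X_i$. Given all of $Y$, a mismatch at time $i$ thus has probability at most $\delta_i$, and it persists with probability at most $\delta_k$.

Both sequences are bounded by $1$, so they are nonincreasing. Fekete's lemma gives the claims on the limit. Finally, if all entries of $P^\ell$ are at least $b>0$, then $\eta_\ell\le1-b$.
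\end{proof}

We call $\kappa(P)$ the \emph{causal coupling rate}. Our converse will produce a real chain that starts from stationarity, so we also need $\gamma_k=\max_{y_0}D_k(\pi,y_0)$. The next lemma shows that the stationary start is essentially the worst one.

\begin{lemma}\label{lem:stat}
Let $P^\ell$ be positive and put $\beta=\min_{a,b}\pi(a)P^\ell(a,b)/\pi(b)$. Then $\delta_{k+\ell}\le\gamma_k/\beta$.
\end{lemma}

\begin{proof}
For $b\in\Omega$, define a causal kernel $K_b(\xi,\xi')$ on admissible paths of $k+\ell$ steps. The output $\xi'$ starts at $b$ and makes $\ell$ steps independently of the input $\xi$. It then follows an optimal coupling from $\pi$ to $\xi'_\ell$, reading $\xi_\ell\ldots\xi_{k+\ell}$. We have $\PP_\pi K_b=\PP_b$. Hence the reversed kernel
\[
K^*(\xi',\xi)=\frac{\PP_\pi(\xi)K_b(\xi,\xi')}{\PP_b(\xi')},\qquad b=\xi'_0,
\]
is stochastic. From any $\xi'$, it changes the last letter with probability at most $\gamma_k$. It also produces any prescribed first letter $a$ with probability at least $\beta$. Indeed, given $\xi'$ and $\xi_\ell\ldots\xi_{k+\ell}$, that probability is $\pi(a)P^\ell(a,\xi_\ell)/\pi(\xi_\ell)$.

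Now fix states $x,y$ and let $\xi^0=X\sim\PP_x$. Draw $b_1,b_2,\dots$ independently from $\pi$, and let $m+1$ be the first index with $b_{m+1}=x$. Draw $\xi^i$ from $K_{b_i}(\xi^{i-1},\cdot)$ for $1\le i\le m$, and draw $Y$ from $K_y(\xi^m,\cdot)$. A composition of causal kernels is causal, so $Y$ is generated causally from $X$. The probability of a sequence $(\xi^0,\dots,\xi^m,Y)$ is
\begin{multline*}
\PP_x(\xi^0)\Big[\prod_{i=1}^m\pi(b_i)K_{b_i}(\xi^{i-1},\xi^i)\Big]\pi(x)K_y(\xi^m,Y)\\
=\PP_y(Y)\,K^*(Y,\xi^m)\prod_{i=1}^mK^*(\xi^i,\xi^{i-1}),
\end{multline*}
where we used $\pi(\xi_0)\PP_{\xi_0}(\xi)=\PP_\pi(\xi)$.

The right side describes the following experiment. Draw $Y$ from $\PP_y$, and apply $K^*$ one or more times, until the path starts at $x$. For every $Y$, the expected number of applications is at most $1/\beta$. So $Y\sim\PP_y$, and given $Y$, the last letters of $X$ and $Y$ differ with probability at most $\gamma_k/\beta$.
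\end{proof}

\subsection{From global to local sensing}\label{sec:local}

Let $C$ be an $\infty$-strategy and let $v\ge W$. We construct a $v$-strategy $C'$. It draws an independent virtual initial configuration $Y_0$ with the law of $X_0$. It always makes the move that $C$ would make in the environment $Y$.

Site $j$ is \emph{watched} during a transition if it is visible from both ends. A \emph{watch interval} of $j$ is a maximal time interval during which $j$ is watched. While $j$ is not watched, $Y^j$ moves according to $P_j$, independently of everything else. During watch intervals we use one of two rules.

\emph{Rule A.} The pair $(X^j,Y^j)$ follows the sticky coupling. The real chain is seen only at the two ends of a transition. On arrival, the controller samples the intermediate values from their conditional law given both ends, and couples $Y^j$ to the resulting path. The true intermediate values are neither observed nor paid, so in the analysis we may identify them with the sampled ones.

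\emph{Rule B}, for $W=1$. During the first $v$ steps of the interval, the pair follows an optimal $v$-step causal coupling between its values at the start of the interval. If the interval lasts longer, the pair continues with the sticky coupling.

Put $e_j=\eta_{v-W+1}(P_j)$ under Rule A and $e_j=\delta_v(P_j)$ under Rule B.

\begin{theorem}\label{th:local}
The runs of $C$ and $C'$ have the same distribution. For $v\le i\le n$, the conditional means of $g_i$ given $s_0\ldots s_n$ under the two strategies differ by at most $e_{\site(s_i)}$. Consequently:
\begin{enumerate}
\item[(a)] If the sum of $e_{\site(s)}$ along every surveillance cycle is at most $\bar e$, then $V_v\le V_\infty+\bar e$.
\item[(b)] If~\eqref{eq:pos} holds, then $V_v\le(1+\max_je_j/\gmin)V_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first one site $j$ and a schedule $o$ of watch intervals that is fixed in advance. Let $Q_j^o$ be the law of $(X^j,Y^j)$ up to time $nW$. Divide time into pieces. Under Rule B, the first $v$ steps of each watch interval, or the whole interval if it is shorter, form one piece. Every other time step is a piece by itself.

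Given the joint past at the start of a piece, $Y^j$ is a $P_j$-chain on that piece. Therefore, for every $o$, the process $Y^j$ has the same law as $X^j$. Moreover, the part of $Y^j$ after a piece is conditionally independent of the joint past, given the value of $Y^j$ at the end of the piece.

Suppose that $j$ is watched throughout $[t-(v-W+1),t]$, and let $a$ be the start of this watch interval. Condition on the joint past at time $a$. Under Rule A, the sticky coupling has run for at least $v-W+1$ steps by time $t$. Under Rule B, a mismatch at time $t$ implies one at time $a+v$. In both cases, later values of $Y^j$ give no further information about the mismatch. Thus, for every path $y$ of positive probability,
\begin{equation}\label{eq:mismatch}
Q_j^o\big(X^j_t\ne Y^j_t\mid Y^j=y\big)\le e_j.
\end{equation}

Now consider the controlled system, and fix the private randomness of $C$. The virtual trajectory $y=(y^j)_j$ determines the run and hence a schedule $o_j(y)$ for every site. Whether the step from $t$ to $t+1$ is watched depends only on $y$ up to time $t$. Multiplying one-step conditional probabilities gives
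\[
\Pr(X=x,\,Y=y)=\prod_jQ_j^{o_j(y)}(x^j,y^j).
\]
Summing over $x$ shows that $Y$ has the law of the real environment. So the run, together with its virtual penalties, is distributed as under $C$. The formula also shows that, given $Y=y$, the chain $X^j$ has the law $Q_j^{o_j(y)}(\cdot\mid y^j)$.

Let $i\ge v$ and $j=\site(s_i)$. The site $j$ is visible from every $s_m$ with $t_i-v\le t_m\le t_i$, since the run itself is a path from $s_m$ to $s_i$. The first such $t_m$ is at most $t_i-v+W-1$. Hence~\eqref{eq:mismatch} applies at $t=t_i$, which proves the claim on conditional means.

Since $\sharp_n$ is a function of $s_0\ldots s_n$, we obtain
\[
E_{C'}\frac{G_n}{\sharp_n}\le E_C\frac{G_n}{\sharp_n}+E_C\frac{v+\sum_{i=1}^ne_{\site(s_i)}}{\sharp_n}.
\]
If $C$ satisfies $\phi$ almost surely, then so does $C'$, and $E[1/\sharp_n]\to0$. This proves (a).

For (b), let $0<\zeta<\gmin$. By the Azuma--Hoeffding inequality, $G_n\ge(\gmin-\zeta)n$ except with probability $e^{-2\zeta^2n}$. Therefore
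\[
E_C[n/\sharp_n]\le\frac{E_C[G_n/\sharp_n]}{\gmin-\zeta}+ne^{-2\zeta^2n}.
\]
Let $n\to\infty$ and then $\zeta\to0$.
\end{proof}

In particular, suppose that~\eqref{eq:pos} holds and that the chains come from a fixed finite set of primitive chains. Then a range of $W+O(\log(2/(\epsilon\gmin)))$ is within a factor $1+\epsilon$ of full sensing, for all systems and specifications.

\subsection{The exact exponent}\label{sec:exact}

A \emph{noise site} stores the last three terms $(U_t,U_{t-1},U_{t-2})$ of an independent uniform sequence on a finite set. It has $\delta_3=0$, because the virtual chain can copy each new term.

\begin{definition}
The \emph{price of locality} $\Pi_v(P)$ is the supremum of $V_v-V_\infty$ over unit-weight instances with two properties. Every site is a copy of $P$, a constant site or a noise site. Every surveillance cycle makes at most one visit to a state whose site is a copy of $P$.
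\end{definition}

The second property fixes the scale. Theorem~\ref{th:local}(a) gives $\Pi_v(P)\le\delta_v(P)$ for $v\ge3$.

All our lower bounds use \emph{selection instances}, which have the following form. The formula is $\mathbf{GF}\pisur$, and the initial state, called the root, is the only surveillance state. The first move of a cycle selects one of $\Gamma$ identical groups of copies of a primitive chain $P$. Only sites of the selected group can be paid in that cycle, and they are at distance greater than $v$ from the root. A long return path with fixed penalties gives all cycles the same length.

Let $\Gamma$ grow, and then let the return path grow. With probability tending to $1$, an $\infty$-strategy at the root finds a group in any configuration it wishes. A $v$-strategy has seen no group during the return. So, given its history, the law of the group it selects tends to the stationary product law in total variation. Since $\sharp_n$ is deterministic, it suffices to compare the expected cost of one cycle from a chosen configuration and from a stationary one.

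We build the cycle from a dual solution of the linear program for $\gamma_k$. Let $P$ be primitive with least positive entry $p_*$, let $k\ge4$, and let $y_0$ attain $\gamma_k$. Let $\mathcal Z$ be the set of admissible paths of $k-2$ steps from $y_0$.

\begin{lemma}\label{lem:dual}
For $z\in\mathcal Z$ there are reals $m(z)$, positive integers $\omega(z)$ and finite nonempty sets $\mathcal G_z\subseteq[0,1]^\Omega$ such that
\[
\Phi(z,x)=m(z)+2\omega(z)\min_{g\in\mathcal G_z}Pg(x)
\]
has the following properties.
\begin{enumerate}
\item[(i)] If $X\sim\PP_\pi$ and $Z\in\mathcal Z$ is generated causally from $X$, then $E\,\Phi(Z,X_{k-1})\ge\gamma_k$.
\item[(ii)] If $X\sim\PP_{y_0}$ and $Z=X_0\ldots X_{k-2}$, then $E\,\Phi(Z,X_{k-1})\le0$ and $E\,\omega(Z)\le1+p_*^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the polytope of causal joint laws in which $X\sim\PP_\pi$ and $Y$ is an admissible $k$-step path from $y_0$, with any distribution. Then $\gamma_k$ is the least $e$ for which some $Q\in\mathcal Q$ satisfies, for every such path $y$,
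\[
Q(Y=y)=\PP_{y_0}(y),\quad Q(Y=y,X_k\ne y_k)\le e\,\PP_{y_0}(y).
\]
Linear programming duality gives multipliers $c(y)$ and $\alpha(y)\ge0$, with respective means $0$ and $1$ under $\PP_{y_0}$, such that
\begin{equation}\label{eq:dual}
E_Q\big[c(Y)+\alpha(Y)\mathbf 1\{X_k\ne Y_k\}\big]\ge\gamma_k
\end{equation}
for all $Q\in\mathcal Q$. With $zab$ ranging over the admissible extensions of $z$, put
\begin{align*}
\omega(z)&=1+\big\lfloor\max_{a,b}\alpha(zab)\big\rfloor,\qquad m(z)=\min_{a,b}c(zab),\\
h_{z,a}(x)&=\min_b\big[c(zab)+\omega(z)\mathbf 1\{x\ne b\}\big].
\end{align*}
The bound on $E\,\omega(Z)$ follows from $\PP_{y_0}(z)\le p_*^{-2}\PP_{y_0}(zab)$.

Each $h_{z,a}$ is at least $m(z)$, and its values differ by at most $\omega(z)$. One of these functions is everywhere at most $m(z)+\omega(z)$. That function lies below any $h_{z,a}$ that exceeds $m(z)+2\omega(z)$ somewhere. Discard the latter, and let $\mathcal G_z$ consist of the functions $(h_{z,a}-m(z))/(2\omega(z))$ for the remaining $a$. Then $\Phi(z,x)=\min_aPh_{z,a}(x)$, with the minimum over all admissible $a$.

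For (i), extend $Z$ by the best $a$ after seeing $X_{k-1}$ and by the best $b$ after seeing $X_k$. The joint law lies in $\mathcal Q$, so~\eqref{eq:dual} and $\omega\ge\alpha$ give the claim. For (ii), the choices $a=X_{k-1}$ and $b=X_k$ give $E\,\Phi\le E\,c(X)=0$.
\end{proof}

The weights $\omega(z)$ can be very large on rare paths, while penalties are bounded by $1$. We realize them by using many sites and testing one, chosen with probability proportional to its weight.

\begin{theorem}\label{th:exact}
For every primitive chain $P$ there is $c_P>0$ such that
\[
c_P\,\kappa(P)^v\le\Pi_v(P)\le\delta_v(P)\qquad\text{for all }v\ge3.
\]
In particular, $\lim_{v\to\infty}\Pi_v(P)^{1/v}=\kappa(P)$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Apply Lemma~\ref{lem:dual} with $k=v+1$ and fix an integer $B>1+p_*^{-2}$. We build a selection instance with groups of $N$ sites and one noise site on $\{1,\dots,BN\}$. Its states record all choices made since the root, and we measure time from the root. Penalties not mentioned are zero.

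At time $0$ the controller selects a group. At each of the times $1,\dots,k-2$ it announces the next letter of $N$ paths $z^1,\dots,z^N\in\mathcal Z$, one for each site of the group.

If $\sum_i\omega(z^i)>BN$, we say that the cycle \emph{overflows}. It then continues through constant states of total penalty $M+\max\Phi/(2B)$.

Otherwise, fix a map $\iota\colon\{1,\dots,BN\}\to\{0,\dots,N\}$ that takes each value $i\ge1$ exactly $\omega(z^i)$ times. At time $k-1$ the controller chooses $i\in\{0,\dots,N\}$ and, if $i\ge1$, a function $g\in\mathcal G_{z^i}$. It then pays
\begin{itemize}
\item $g(X^i_k)$ at time $k$, or nothing if $i=0$;
\item $\mathbf 1\{i\ne\iota(U_{k-1})\}$ at time $k+1$, at the noise site;
\item a total of $M+\sum_lm(z^l)/(2BN)$ along a path of constant states.
\end{itemize}
The constant $M$ does not depend on $N$ and is large enough to make both totals nonnegative.

A wrong index costs $1$, which is at least the penalty at time $k$. So it is optimal to choose $i=\iota(U_{k-1})$ and then the $g$ minimizing $Pg(X^i_{k-1})$. The term $U_{k-1}$ is independent of the announcements and of the copies of $P$. Averaging over it, the optimal cost without overflow is
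\begin{equation}\label{eq:cycle}
M+\frac1{2BN}\sum_{i=1}^N\Phi(z^i,X^i_{k-1}).
\end{equation}
With overflow, the cost is at least~\eqref{eq:cycle} and exceeds it by at most a constant independent of $N$.

Suppose that the group starts from stationarity. Each $z^i$ is generated causally from $X^i$, because the other sites act as independent randomness. By (i), the expected cost is at least $M+\gamma_k/(2B)$.

An $\infty$-strategy can instead select a group whose sites are all in state $y_0$ and announce their true paths. By (ii) and the law of large numbers, overflow has vanishing probability as $N\to\infty$, and the expected cost is at most $M+o(1)$. Lemmas~\ref{lem:stat} and~\ref{lem:sub} now give
\[
\Pi_v(P)\ge\frac{\gamma_{v+1}}{2B}\ge\frac{\beta}{2B}\,\delta_{v+1+\ell}\ge\frac{\beta}{2B}\,\kappa^{v+1+\ell}.
\]
This proves the lower bound if $\kappa>0$. It is trivial if $\kappa=0$.
\end{proof}

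\subsection{Near-optimal online control}\label{sec:online}

The range $v\in\{0,1,\dots,\infty\}$ and the weights are now arbitrary. We assume~\eqref{eq:pos} and that we are given a number $A$ with
\begin{equation}\label{eq:A}
\sum_{k\ge1}\max_j\eta_k(P_j)\le A.
\end{equation}
By Lemma~\ref{lem:sub}, $A$ is a constant when the chains come from a fixed finite set of primitive chains. We first show that the controller can reset the whole virtual environment at cost $A$, however many sites there are.

\begin{lemma}\label{lem:reset}
Let $D$ be an $H$-step $v$-strategy for an environment started in a given configuration $y$. Suppose that the real environment starts from a known product law. Then some $v$-strategy has the same distribution of runs as $D$ and an expected total penalty $g_1+\dots+g_H$ larger by at most $A$.
\end{lemma}

\begin{proof}
Couple every $X^j$ with a chain $Y^j$ started at $y^j$. Use the sticky coupling at all times, independently across sites, and run $D$ on $Y$. The run is determined by $Y$ and the randomness of $D$. Given these, the site paid at step $i$ is mismatched with probability at most $\max_j\eta_i(P_j)$, since $t_i\ge i$. The expected loss is thus at most $A$.

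To implement this, note that $D$ needs $Y^j_t$ only when $j$ is visible, and $X^j_t$ is then observed. The controller draws $Y^j_t$ from its conditional law given the values of $X^j$ observed and the values of $Y^j$ drawn so far. The pairs remain independent given the history, because the history determines which sites are observed. Also, $X^j$ is a Markov chain with respect to the joint past. By induction on the steps, the observed and drawn values have the same joint law as in the coupling.
\end{proof}

Let $0<\epsilon\le1$, and set
\[
\zeta=\epsilon/3,\qquad H=\Big\lceil\frac{2A+3}{\gmin\zeta}\Big\rceil,\qquad K=3|\product|.
\]
Fix any reference configuration $x^\circ$. Let $\scc$ be an accepting component and let $\theta>0$. The \emph{net cost} of a path is its total penalty minus $\theta$ times its number of surveillance visits, not counting its first state. For a function $\psi$ on $\scc$, define
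\[
(\mathcal B\psi)(u)=\min E\big[\text{net cost of }u_0\ldots u_H+\psi(u_H)\big].
\]
The minimum is over the $H$-step $v$-strategies that start at $u_0=u$ and stay in $\scc$, with the environment started in $x^\circ$.

Starting from $\psi_0=0$, we compute functions $\psi_1,\dots,\psi_K$ and strategies $D_{k,u}$ for $0\le k<K$. We require $D_{k,u}$ to attain $(\mathcal B\psi_k)(u)$ within $1/2$, and $\psi_{k+1}(u)$ to be within $1/2$ of the value of $D_{k,u}$. The computation is described under \emph{Complexity} below. Let $u^*$ minimize $\psi_K$. We call $(\scc,\theta)$ \emph{feasible} if $\psi_K(u^*)\le K(A+1)$.

We test every accepting component with the values $\theta=\gmin(1+\zeta)^i$, $i\ge0$, up to the first one exceeding $K$. We select a feasible pair with the least $\theta$, or an arbitrary pair if none is feasible.

The strategy $C$ moves to $u^*$ and then plays in rounds, a scheme used in~\cite{scb13} following~\cite{chatterjee}. A round starts with $K$ blocks, indexed by $k=K-1,\dots,0$. In block $k$, the controller executes $D_{k,u}$ from its current state $u$ by means of Lemma~\ref{lem:reset}, with $y=x^\circ$. The lemma applies because the sites are independent given the controller's history.

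The round ends by returning to $u^*$ within $\scc$ in at most $K$ steps, through a state of $F$ and a surveillance state. The component contains a surveillance state, since a run that cycles through all of $\scc$ satisfies $\phi$.

\begin{theorem}\label{th:ptas}
Assume~\eqref{eq:pos} and~\eqref{eq:A}, and let $\Delta$ be the largest out-degree of $\dts$. Every run of $C$ satisfies $\phi$. With probability at least $0.99$ over the preprocessing,
\[
V(C)\le(1+\epsilon)V_v.
\]
The preprocessing and each online decision take $(2\Delta H)^{O(H)}$ times a number of operations polynomial in the size of the instance and of the Rabin automaton. Arithmetic operations and draws from explicit finite distributions are counted at unit cost.
\end{theorem}

\begin{proof}
The run eventually stays in $\scc$ and visits $F$ in every round, so it satisfies $\phi$. Assume that all the approximations have the required accuracy.

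We first show that $V_v\ge\theta$ if no component is feasible for $\theta$. Consider any $v$-strategy that stays in a component $\scc$, and a block of $H$ steps starting at $u$. Condition on the entire past, including the true configuration $y$. The continuation is a $v$-strategy for an environment started in $y$. Lemma~\ref{lem:reset} transfers it to an environment started in $x^\circ$. Hence
\begin{align*}
E\big[\text{net cost}+\psi_k(u_H)\big]&\ge(\mathcal B\psi_k)(u)-A\\
&\ge\psi_{k+1}(u)-A-1.
\end{align*}
Summing over $K$ consecutive blocks, their net cost has conditional mean at least $\min\psi_K-K(A+1)>0$. The strong law for bounded martingale differences gives $\liminf G_n/\sharp_n\ge\theta$ almost surely.

Now take any $v$-strategy that satisfies $\phi$ almost surely. For each $\scc$ and $m$, modify it so that, if it is in $\scc$ at step $m$, it never leaves $\scc$ afterwards. The modification starts only when the original strategy would leave. Almost every run coincides with the run of one of these countably many modifications and stays in the corresponding component. Thus $\liminf G_n/\sharp_n\ge\theta$ almost surely, and Fatou's lemma gives $V_v\ge\theta$.

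Repeating a closed path of at most $K$ steps through $F$ and a surveillance state shows that $V_v\le K$. So a feasible pair exists. Also $V_v\ge\gmin$, because $\sharp_n\le n$. The selected $\theta$ therefore satisfies $\theta\le(1+\zeta)V_v$.

It remains to bound $V(C)$. Given the controller's history, the expected net cost of a round is at most
\[
\psi_K(u^*)+K(A+1)+K\le K(2A+3)\le\zeta\gmin KH.
\]
The expected penalty of the round is at least $\gmin KH$. So $(1-\zeta)$ times its penalty, minus $\theta$ times its number of surveillance visits, has nonpositive conditional mean. Rounds have bounded length and each contains a surveillance visit. Hence $G_n/\sharp_n$ is bounded, and the strong law gives $\limsup G_n/\sharp_n\le\theta/(1-\zeta)$ almost surely. By the reverse Fatou lemma,
\[
V(C)\le\frac{1+\zeta}{1-\zeta}V_v\le(1+\epsilon)V_v.
\]
The success probability and running time are established next.
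\end{proof}

\subsubsection*{Complexity}

The problem defining $(\mathcal B\psi)(u)$ is an $H$-stage MDP whose states are observation histories. It can be simulated in polynomial time by storing one distribution per site.

We first make its costs independent of $|\product|$. Let $\chi$ be the indicator of the surveillance states. Put $d_H=\psi$ and
\[
d_i(u)=\min_{u'}\big[d_{i+1}(u')-\theta\chi(u')\big],
\]
where $u'$ ranges over the successors of $u$ in $\scc$. The \emph{slack} of a move from $u$ to $u'$ at stage $i$ is $d_{i+1}(u')-\theta\chi(u')-d_i(u)\ge0$. The objective equals $d_0(u_0)$ plus the sum of all penalties and slacks. A move of slack zero is always available, so moves of slack greater than $H$ are never optimal and can be deleted. All stage costs then lie in $[0,H+1]$.

We use the sparse sampling theorem of~\cite{kearns} in its finite-horizon form~\cite{kakade}. Consider an $H$-stage MDP given by a simulator, with at most $\Delta$ actions and stage costs in $[0,H+1]$. The theorem provides a randomized policy whose expected total cost is within $1/2$ of optimal and which makes $(2\Delta H)^{O(H)}$ simulator calls per decision, regardless of the number of states. This policy is $D_{k,u}$.

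We obtain $\psi_{k+1}(u)$ by averaging simulations of $D_{k,u}$. The total number $R$ of such estimates is polynomial in the input size and $H$. By Hoeffding's inequality, $O(H^4\log(2R))$ simulations per estimate make all of them accurate with probability $0.99$. Online, Lemma~\ref{lem:reset} requires one distribution on $\Omega_j^2$ per site.

For fixed $A$, $\gmin$ and $\epsilon$, the running time is therefore polynomial. On graphs of bounded degree, such as grids, the exponent of the polynomial does not depend on $\epsilon$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{th:local} preserves the whole distribution of runs, so it also preserves specifications beyond LTL, such as deadlines and visit frequencies. The virtual trajectory is always admissible. Hence, if $C$ satisfies $\phi$ on every admissible trajectory, so does $C'$.

All three theorems use the independence of the sites and allow the controller to randomize. The exponent in Theorem~\ref{th:exact} is a worst case over systems. The instances that attain it are large, and on a restricted family of graphs the loss may decay faster. These instances also use shared sites and noise. For the sawtooth model itself, which has neither, we determine the exact exponent below for $r=1$. For large $r$ we determine only the order of the required range.

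Theorem~\ref{th:ptas} removes the exponential dependence on the number of sites. Its dependence on $A/(\gmin\epsilon)$ is still exponential, and we do not claim that the algorithm is practical as stated.

\section{Case study}\label{sec:case}

\subsection{Sawtooth penalties}

Fix $p\in(0,1)$ and put $q=1-p$. Let $P_{r,p}$ be the sawtooth chain. Let $\widehat\Pi_v(r,p)$ be the supremum of $V_v-V_\infty$ over unit-weight instances of the sawtooth model in which $p(s)\in\{p,1\}$ and every surveillance cycle makes at most one visit to a state with parameter $p$.

A state with parameter $1$ has penalty $1$ from time $r$ on, and its chain has $\eta_r=0$. Theorem~\ref{th:local} thus gives $\widehat\Pi_v\le\eta_v(P_{r,p})$ for $v\ge r$. In selection instances we give all auxiliary states parameter $1$. They then add the same amount to $V_v$ and $V_\infty$.

Although a sawtooth repeats about every $r$ time units, the range that matters is of order $r^3$.

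\begin{proposition}\label{prop:saw}
There are $c_1,c_2>0$, depending only on $p$, such that $\eta_k(P_{r,p})\le2\exp(-c_1k/r^3)$ for all $k$ and $r$, and $\widehat\Pi_v(r,p)\ge1/10$ for all large $r$ and all $v\le c_2r^3$.
\end{proposition}

\begin{proof}
Start the chain at $x$. Its $m$-th drop occurs at time $T_m=m(r+1)-x+S_m$, where $S_m$ is a sum of $m$ independent geometric variables of mean $p/q$. We also put $T_0=-x$. The mean gap between drops is $\tau=r+1/q$. Let $N_k$ be the number of drops by time $k$.

Lift each admissible path to the integers by adding $1$ at every step that is not a stay at $r$. The path is its lift modulo $r+1$. The difference between the lifts of $X$ and of a target $y$ changes by at most $1$ per step. If $X$ avoids $y$, this difference stays between two consecutive multiples of $r+1$. Then $N_k$ takes one of two values determined by $x$ and $y$. Hence $\eta_k\le2\max_{x,m}\PP_x(N_k=m)$.

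The Kolmogorov--Rogozin inequality~\cite{petrov} gives $\max_t\Pr(S_m=t)\le c/\sqrt m$, with $c$ depending only on $p$. For $m\ge1$,
\[
\Pr(N_k=m)=\sum_{i\ge0}\Pr(T_m=k-i)\Pr(T_{m+1}-T_m>i),
\]
which is at most $c\tau/\sqrt m$. This is at most $1/4$ when $m\ge m_0=\lceil(4c\tau)^2\rceil$. For $m<m_0$, Markov's inequality gives $\Pr(N_k=m)\le\Pr(T_{m_0}>k)\le m_0\tau/k$. So $\eta_k\le1/2$ for $k=\lceil4m_0\tau\rceil=O(r^3)$. Submultiplicativity proves the upper bound.

For the lower bound, let $k=v+1$. Take a selection instance in which each group is a single state at the end of a corridor of $k$ steps. With $g(x)=x/r$, it gives
\[
\widehat\Pi_v\ge E_\pi g-\min_xP^kg(x).
\]
The distribution $\pi$ is uniform except for extra mass at $r$, so $E_\pi g\ge1/2$.

The numbers $E\,T_m=m\tau-x$, for $m\ge0$ and $0\le x\le r$, start at $-r$ and have gaps of at most $1/q$. Choose $m$ and $x$ with $r/8\le k-E\,T_m\le r/8+1/q$. Then $m\le k/r+1$. By Chebyshev's inequality, $|T_m-E\,T_m|\le r/8$ except with probability $O(k/r^3+1/r^2)$. On this event, for large $r$, we have $X_k=k-T_m\le r/4+1/q$. Thus $P^kg(x)\le2/5$ if $c_2$ is small and $r$ is large.
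\end{proof}

The constant $c_1$ can be chosen uniformly for $p$ in a compact subinterval of $(0,1)$. Theorem~\ref{th:ptas} therefore applies, with $A=O(r^3)$, to all sawtooth instances whose parameters lie in such an interval or equal $1$.

For $r=1$, the second eigenvalue of the chain is $-q$. The loss decays with only half of the corresponding exponent.

\begin{proposition}
$\lim_{v\to\infty}\widehat\Pi_v(1,p)^{1/v}=\sqrt{1-p}$.
\end{proposition}

\begin{proof}
A path that avoids an admissible binary path is its complement. Neither path has two consecutive zeros, so both alternate. The avoiding path drops at least $\lfloor k/2\rfloor$ times, and hence $\eta_k\le q^{\lfloor k/2\rfloor}$.

For the lower bound, fix $\alpha\in(q,1)$ and let $m=\lfloor v/2\rfloor$. Put $n_m=1$ and $n_j=\lceil n_{j+1}/\alpha\rceil$ for $0\le j<m$. Take a selection instance with groups of $n_0$ sites. At time $2j$, for $1\le j\le m$, the controller retains $n_j$ of its remaining sites. It visits the last one at time $2m+2>v$.

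In two steps, the chain reaches $0$ with probability $q$ from $0$, and with probability $pq=q-q^2$ from $1$. Let $f_j(i)$ be the largest probability of a zero final penalty, under full sensing, when $i$ of the $n_j$ retained sites are $0$ at time $2j$. Let $\Delta_j=\min_i\,(f_j(i+1)-f_j(i))$, so that $\Delta_m=q^2$.

If $\Delta_{j+1}\ge0$, it is optimal to retain as many zeros as possible at time $2j+2$. Changing one site from $1$ to $0$ at time $2j$ raises its chance of being $0$ two steps later by $q^2$. This adds a retained zero whenever fewer than $n_{j+1}$ of the other $n_j-1$ sites are $0$. Each of them is $0$ with probability at most $q$, and $n_{j+1}>\alpha(n_j-1)$. Hoeffding's inequality gives
\[
\Delta_j\ge q^2\big(1-e^{-2(\alpha-q)^2(n_j-1)}\big)\Delta_{j+1}.
\]
The numbers $n_0,\dots,n_{m-1}$ are distinct and at least $2$. Hence $\Delta_0\ge c_\alpha q^{2m+2}$ for some $c_\alpha>0$ independent of $m$.

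An $\infty$-strategy starts with $n_0\ge\alpha^{-m}$ zeros. A stationary group has at most $n_0/2$ zeros on average. Therefore
\[
\widehat\Pi_v\ge\tfrac12c_\alpha q^2\,(q^2/\alpha)^m.
\]
Take $v$-th roots, let $v\to\infty$, and then let $\alpha$ decrease to $q$.
\end{proof}

\subsection{Penalties that mix in two steps}

The last example shows that no function of the mixing time bounds the range needed to make $\Pi_v$ small. Let $d$ be a prime and let $\Omega=\mathbb F_d^3$. Consider the chain $P$ that moves by
\[
(a,z,b)\ \longmapsto\ \big(a',\,z',\,z+a'a+(a')^2b\big),
\]
where $a'$ and $z'$ are independent and uniform.

\begin{proposition}
Every row of $P^2$ is uniform, and $\Pi_v(P)\ge1-(2v+3)/d$ for every $v$.
\end{proposition}

\begin{proof}
After one step, the second coordinate is uniform and independent of the other two. The next step adds it to the third coordinate and draws the first two afresh. The state is then uniform.

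Let $x\ne y$. A random successor of $x$ is also an admissible successor of $y$ only if $a'$ is a root of a nonzero polynomial of degree at most $2$. This has probability at most $2/d$.

Take a selection instance with one site per group. At the times $1,\dots,v$, the controller announces an admissible path $y_1\ldots y_v$ from a fixed state $y_0$. At time $v+1$ it pays $1$, unless $X_{v+1}$ is an admissible successor of $y_v$. An $\infty$-strategy selects a site in state $y_0$, announces its true path and pays nothing.

From a stationary start, the controller avoids the penalty only if $X_0=y_0$, or if for some $t\le v$ we have $X_t\ne y_t$ and $X_{t+1}$ is an admissible successor of $y_t$. The total probability of these events is at most $d^{-3}+2(v+1)/d$.
\end{proof}

For $v\ge1$, the value of the selected site at the root is independent of its value when the penalty is paid. Yet, for large $d$, knowing it saves almost the entire penalty.

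\end{document}
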